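\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{{\bf Diagonal Integration of Heterogeneous Datasets under Unknown Distortion}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the recovery of the correspondence between two datasets that describe the same $n$ objects in unrelated feature spaces. The objects are sampled from a $d$-dimensional space, and the modalities are only assumed to distort distances by a factor of at most $K$. The distortion need not be smooth and may depend on the sample. We prove that, for every fixed $K$, the correspondence can be recovered in polynomial time with a uniform error of the optimal order $(\ln n/n)^{1/d}$. Consistent recovery remains possible for $K\le(\ln n)^{1/d-\varepsilon}$. On a torus of dimension $d\ge2$, it is impossible when $K$ is a sufficiently large power of $\ln n$. On this basis, we obtain an indicator of heterogeneity that needs no pairing of the objects. In particular, the Lipschitz distance between two independent random samples has the order $\ln\ln n$.
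\end{abstract}

\begin{small}\textbf{Keywords:}
Diagonal integration; Manifold alignment; Geometric matching; Lipschitz rigidity; Random point clouds.
\end{small}

\section{Introduction}

A multi-omics experiment describes a population of cells by several sets of features, such as transcripts, proteins or accessible regions of chromatin. The integration is called diagonal when the datasets have no common features and the pairing of their rows is unknown. Only the internal geometries of the datasets can then be compared, and these have no reason to coincide. One may expect similar cells to remain similar. However, two cells can be twice as far apart in one modality as in the other, and the factor can change from pair to pair.

Kukushkin, Arbatskiy, Balandin and Churov \cite{KABC26,KABC25} combine the weight matrices of two datasets into a complex matrix $W=A^{(1)}+\mathrm{i}A^{(2)}$ and study extremal trace problems for its Laplacian. They aim to dispense with the structural equivalence of the data matrices and to measure heterogeneity by a number. The matrix $W$ is meaningful only after the objects have been numbered in the same way in both datasets. This leaves a prior question: how different may the two geometries be if they are still to determine the numbering?

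Practical methods \cite{Cao,SCOT} look for a correspondence under which the distance matrices nearly agree, and they can produce artificial alignments \cite{XM}. The recovery results known to us require a rigid relation between the modalities. It may be the identity \cite{KN}, an unknown rotation \cite{WWXY,NSX}, a scalar affine map \cite{GKM}, a jointly Gaussian law \cite{WH} or an isometry \cite{Syr}. For general nonlinear relations, measure-preserving maps prevent the two distributions from determining the correspondence \cite{SF}. The search for a bijection of least distortion \cite{KRS} is NP-hard in the worst case \cite{PS}.

In this paper, we show that no rigid relation is needed when the datasets describe the same randomly sampled objects. It suffices that the distances agree up to a bounded factor $K$, however large. Every numbering compatible with this assumption is then correct up to $O((\ln n/n)^{1/d})$, and this accuracy is optimal and attainable in polynomial time (Theorems \ref{T1} and \ref{T2}). This holds even for the uniform distribution on a sphere or a torus, where the distribution itself carries no information about the correspondence.

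The reason agrees with the distinction between a ``macroscope'' and a ``microscope'' drawn in \cite{KABC26}. The large-scale geometry can be the same under very different numberings. A random sample, however, contains tight groups of points whose mutual distances have different orders of magnitude. These orders survive a bounded distortion and serve as labels.

Conversely, we determine how much distortion destroys the correspondence. The critical value lies between two powers of $\ln n$ (Theorems \ref{T1} and \ref{T4}). The main step is to construct a bijection between two independent samples that has polylogarithmic Lipschitz constants in both directions (Theorem \ref{T3}).

The closest earlier results of this kind are the rough isometry of Poisson processes on the line \cite{BS}, the Lipschitz embedding of random fields \cite{BSS}, and the Lipschitz bijections from random subsets of a lattice onto a cube \cite{Dym}. Our scale-by-scale treatment of rare obstacles is in the spirit of \cite{BS,BSS}, and the density estimate in Lemma \ref{L4} is a form of the spread condition of \cite{FKNP}. In \cite{BS,BSS,Dym}, either a lattice or an additive error removes the tight groups. Here they must be matched, and they make bounded constants impossible.

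\section{Preliminaries}

Throughout the paper, the space of latent states is a compact metric space $(\mathcal Z,\varrho)$ with a probability measure $\mu$ whose closed balls satisfy
\begin{equation}\label{1}
\lambda^{-1}r^{d}\le\mu(B(z,r))\le\lambda r^{d},\qquad 0<r\le\mathrm{diam}\,\mathcal Z,
\end{equation}
for some $d\ge1$ and $\lambda\ge1$. This covers compact manifolds and branching trajectories with densities bounded above and below. The objects form an independent sample $Z=\{z_1,\dots,z_n\}$ from $\mu$.

We take the typical spacing of the sample as the unit of length and write
$$|x-y|:=n^{1/d}\varrho(x,y),\qquad \nu:=n\mu .$$
From now on, balls refer to this metric. The measure $\nu$ satisfies \eqref{1}, the upper bound holds for all $r>0$, and the diameter lies between $(n/\lambda)^{1/d}$ and $(\lambda n)^{1/d}$. The letters $c,C$ denote positive constants depending only on $d,\lambda$, unless stated otherwise. We write $|e|$ for the length of an edge $e$, and $U^{t}$ for the closed $t$-neighborhood of a set $U$.

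The datasets are matrices $\delta^{(1)},\delta^{(2)}$ of dissimilarities. We assume that, for an unknown permutation $\pi_*$ and all $i\ne j$,
\begin{equation}\label{2}
1\le\frac{\delta^{(1)}_{ij}}{|z_i-z_j|+\sigma}\le K_1,\qquad
1\le\frac{\delta^{(2)}_{\pi_*(i)\pi_*(j)}}{|z_i-z_j|+\sigma}\le K_2 .
\end{equation}
Otherwise the matrices are arbitrary, and they may be chosen after the sample is drawn. The parameter $\sigma\ge0$ accounts for additive noise. We put $K=K_1K_2$ and may assume $K\ge2$.

An injection $\pi$ defined on a set of indices is called {\it admissible} if
$$\delta^{(2)}_{\pi(i)\pi(j)}\le K_2\,\delta^{(1)}_{ij},\qquad i\ne j.$$
The permutation $\pi_*$ is admissible. The {\it error} of $\pi$ at the object $i$ is $|z_{\pi_*^{-1}\pi(i)}-z_i|$. An injection $\tau$ between finite subsets of $\mathcal Z$ is called a {\it $K$-map} if
$$|\tau x-\tau y|\le K(|x-y|+\sigma).$$
By \eqref{2}, an admissible $\pi$ defines the $K$-map $z_i\mapsto z_{\pi_*^{-1}\pi(i)}$.

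We use two known facts. The first is the Mecke formula \cite{LP}. For a Poisson process $\mathcal P$ with intensity $\nu$ and $f\ge0$, it states that
$$\mathbb E\sum f(y_1,\dots,y_m;\mathcal P\setminus\{y_1,\dots,y_m\})=\int\mathbb E f(y;\mathcal P)\,d\nu^{m}(y),$$
where the sum runs over tuples of distinct points of $\mathcal P$. The process conditioned on having $n$ points, an event of probability at least $c/\sqrt n$, has the law of $Z$.

The second is the minimax matching theorem \cite{LS,SY,GS}. On a flat torus of dimension $d\ge2$, with probability $1-o(1)$, the volume $\nu$ can be transported to the counting measure of $Z$ with displacements $O((\ln n)^{3/4})$. In particular, for all Borel sets $U$,
\begin{equation}\label{3}
\#(Z\cap U)\le\nu(U^{\ln n}),\qquad \nu(U)\le\#(Z\cap U^{\ln n}).
\end{equation}

\begin{lemma}\label{L1}
Any finite subset of a ball of radius $r\le\mathrm{diam}\,\mathcal Z$ can be ordered as $x_1,\dots,x_m$ so that each $x_{j+1}$ is within distance $Crj^{-1/d}$ of one of $x_1,\dots,x_j$.
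\end{lemma}
\begin{proof}
Let $x_{j+1}$ be a point farthest from $\{x_1,\dots,x_j\}$, and let $t$ be its distance from this set. The first $j+1$ points have mutual distances at least $t$. The balls of radius $t/3$ around them are disjoint and lie in a ball of radius $2r$. Hence $j(t/3)^d\le\lambda^2(2r)^d$.
\end{proof}

\section{The recovery of the correspondence and its limits}

Consider two problems. The first is to estimate $\pi_*$ from the matrices \eqref{2}. The second is to decide whether two datasets describe the same objects at all. For the latter, we use the Lipschitz distance
\begin{equation}\label{4}
\Delta=\min_{\pi}\ \ln\left(\max_{i\ne j}\frac{\delta^{(2)}_{\pi(i)\pi(j)}}{\delta^{(1)}_{ij}}\cdot\max_{i\ne j}\frac{\delta^{(1)}_{ij}}{\delta^{(2)}_{\pi(i)\pi(j)}}\right)
\end{equation}
as an indicator of heterogeneity. It depends neither on the numbering nor on the units of measurement, and \eqref{2} implies $\Delta\le\ln K$.

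A minimizer in \eqref{4} defines a $K^2$-map $\tau$. Indeed, the ratios $(|\tau x-\tau y|+\sigma)/(|x-y|+\sigma)$ vary within a factor $K^2$, and the least of them is at most one because $\tau$ permutes the pairs. Thus Theorem \ref{T1} below, with $K^2$ in place of $K$, applies to an estimator without any parameters.

The large-scale geometry alone does not solve the first problem. On a torus, \eqref{3} and Hall's marriage theorem give a permutation of $Z$ within distance $2\ln n$ of any prescribed translation. It changes each distance in the original metric $\varrho$ by at most $4n^{-1/d}\ln n$. We must therefore use much smaller distances.

\subsection{The landmark method}

Put $b=(2\lambda^2)^{1/d}$ and $r_0=(n/2\lambda)^{1/d}$, so that $\mathrm{diam}\,\mathcal Z\le br_0$.

\begin{lemma}\label{L2}
Let $s_0=\exp(C_0K^d\ln^2K)$, where $C_0=C_0(d,\lambda)$ is sufficiently large. Assume $\sigma\le1/s_0$, $s_0\le r\le r_0$ and $R\ge1$. Fix $i$ and put $B=B(z_i,r)$. The probability that there is a $K$-map from $Z\cap B$ into $(Z\cap B(z_i,R))\setminus B$ is at most
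$$4\lambda R^d\exp\{-(r/s_0)^d\}.$$
The same bound holds for $K$-maps from $Z\cap B$ into $Z'\cap B(z_i,R)$, where $Z'$ is an independent copy of $Z$.
\end{lemma}
\begin{proof}
We condition on $z_i$. By \eqref{1}, the disjoint annuli
$$A_j(x)=\{y:\ b^{-j-1}<|x-y|\le b^{-j}\},\qquad j\ge1,$$
satisfy $\nu(A_j(x))\ge b^{-dj}/(2\lambda)$. Put
$$h=\lceil2^{d+4}\lambda^2K^d\rceil,\qquad k=\lceil C_1\ln K\rceil,$$
where $C_1$ is chosen below. A {\it code} is a sequence of integers $(j_1,\dots,j_k)$ with $(l-1)h<j_l\le lh$. There are $h^k$ codes, and their sums take at most $kh$ values. Hence some $M\le k^2h$ is the sum of at least $h^{k-1}/k$ codes. Put $p=b^{-dM}$. A {\it landmark} consists of a center $x$ and $k$ satellites $x_l\in A_{j_l}(x)$, where the code has the sum $M$.

We first show that $B$ contains many landmarks. Consider a Poisson process with intensity $\nu/2$ and a point $y$. The probability that its points in $B(y,2)$ form a landmark centered in $B(y,1)$ is at least
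\begin{equation}\label{5}
q:=\frac{e^{-2^d\lambda}}{2\lambda(k+1)}\cdot\frac{h^{k-1}}{k}\cdot(4\lambda)^{-k}p .
\end{equation}
Indeed, the center determines the code and the order of the satellites, so summation over the codes counts each configuration at most $k+1$ times.

A maximal $5$-separated subset of $B(z_i,r/2)$ gives at least $cr^d$ disjoint balls of radius $2$ in $B$. The Poisson process can be coupled to lie in $Z\setminus\{z_i\}$, except with probability $e^{-cn}$. By Chernoff's inequality, $Z\cap B$ contains $m=\lceil cqr^d\rceil\le r^d$ disjoint landmarks, except with probability $2e^{-c'qr^d}$.

We now count their possible images. Condition on the indices and positions of the points in $B$, and fix $m$ disjoint landmarks. Since $\mu(B)\le1/2$, the other points are independent with a law bounded by $2\mu$. Join the centers by the tree given by Lemma \ref{L1}, and join each satellite to its center.

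Consider the injections of this tree into $Z\setminus B$ that send the root into $B(z_i,R)$ and each edge $e$ to a pair at distance at most $K(|e|+\sigma)$. Integrating from the leaves, we bound their expected number by
\begin{equation}\label{6}
2\lambda R^d\prod_e 2\lambda K^d(|e|+\sigma)^d .
\end{equation}
For large $C_0$ we have $\sigma\le b^{-kh}$, so the satellites of one landmark contribute at most $(2^{d+1}\lambda K^d)^kp$. The edges between the centers contribute at most
$$\frac{(CK^dr^d)^{m-1}}{(m-1)!}\le\left(\frac{eCK^dr^d}{m}\right)^{m-1}\le\left(\frac{C'K^d}{q}\right)^{m}.$$
By \eqref{5} and the choice of $h$,
$$C'K^d\,(2^{d+1}\lambda K^d)^k\,\frac pq\le CK^{2d}k^2\,2^{-k}\le e^{-1},$$
provided $C_1$ is large. Thus \eqref{6} is at most $2\lambda R^de^{-m}$. Since $\ln(1/q)\le Ck^2h\le CK^d\ln^2K$, the first assertion follows. The bound \eqref{6} also holds for injections into $Z'$, which proves the second one.
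\end{proof}

\begin{theorem}\label{T1}
There is $C=C(d,\lambda)$ such that the following holds for $s=\exp(CK^d\ln^2K)$ and $\sigma\le1/s$. Let $u_i$ be the maximum of $|\tau z_i-z_i|$ over all $K$-maps $\tau:Z\to Z$. Then
\begin{equation}\label{7}
\mathbb P\{u_i>st\}\le e^{-t^d},\qquad t\ge1 .
\end{equation}
Consequently, with probability at least $1-1/n$, for all datasets satisfying \eqref{2} and all admissible permutations $\pi$,
$$\max_i\ \varrho\big(z_{\pi_*^{-1}\pi(i)},z_i\big)\le s\,(2\ln n/n)^{1/d}.$$
If $K\le(\ln n)^{1/d-\varepsilon}$ for a fixed $\varepsilon>0$, the right-hand side is $n^{-1/d+o(1)}$.
\end{theorem}
\begin{proof}
Put $C_2=\max\{6,b\}$. It suffices to prove \eqref{7} with $s=C_2Ks_0^2$. If $s_0^2t>r_0$, then $st$ exceeds the diameter and there is nothing to prove. Otherwise, put $r_j=2^{-j}r_0$ and $B_j=B(z_i,r_j)$, and choose $J$ with $s_0^2t\le r_J<2s_0^2t$.

Apply Lemma \ref{L2} with $r=r_j$ and $R=R_j:=C_2Kr_j$ for $0\le j\le J$. The numbers $v_j=(r_j/s_0)^d$ form a geometric progression, and all of them are at least $(s_0t)^d$. Since $K\le s_0$, the total probability of the exceptional events is at most
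$$C\sum_{j\le J}v_j^3e^{-v_j}\le e^{-t^d},$$
provided $C_0$ is large.

Suppose that none of these events occurs, and let $\tau$ be a $K$-map. We claim that $\tau$ sends some point of $B_j$ into $B_j$ for every $j\le J$. For $j=0$ this holds because $B(z_i,R_0)=\mathcal Z$. If $x,\tau x\in B_j$, then every $y\in Z\cap B_{j+1}$ satisfies
$$|\tau y-z_i|\le K(\tfrac32r_j+\sigma)+r_j\le3Kr_j\le R_{j+1}.$$
For $j<J$, the image of $Z\cap B_{j+1}$ must therefore meet $B_{j+1}$, which proves the claim. The same inequality with $j=J$ and $y=z_i$ gives $|\tau z_i-z_i|\le3Kr_J\le st$. This proves \eqref{7}. The uniform bound follows by taking $t^d=2\ln n$ and summing over $i$.
\end{proof}

The order $(\ln n/n)^{1/d}$ cannot be improved, even on a torus with $\sigma=0$, $K_1=1$ and $K_2=3$. Put $r=c(\ln n)^{1/d}$ with a small $c$. Consider the event that a given ball of radius $4r$ contains exactly two points, which lie within distance $r$ of its center and are at least $r$ apart. For the Poisson process it has probability at least $n^{-1/2}$, and there are $n^{1-o(1)}$ disjoint balls. Hence $Z$ contains such a pair with probability $1-o(1)$. Its transposition changes every distance by a factor of at most $5/3$. The matrix $\delta^{(2)}_{ij}=\frac53|z_i-z_j|$ then satisfies \eqref{2} for both the identity and the transposition. Every estimate has an error of at least $r$ for one of them.

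\begin{theorem}\label{T2}
Let $d,\lambda,K_1,K_2$ be fixed and known, and let $\sigma\le1/s$. There is an algorithm which, with probability $1-o(1)$ and for all datasets satisfying \eqref{2}, runs in polynomial time and assigns to each row of the first dataset a row of the second one with an error $O((\ln n/n)^{1/d})$ in the metric $\varrho$.
\end{theorem}
\begin{proof}
In this proof, constants may depend on $K$. Put $r=s_0(4\ln n)^{1/d}$ and
$$N_i=\{i\}\cup\{j:\ \delta^{(1)}_{ij}\le K_1(r+1)\}.$$
The corresponding points include $Z\cap B(z_i,r)$ and lie in $B(z_i,Cr)$. For each $i$, the algorithm finds an admissible injection $\pi$ on $N_i$ by backtracking and returns $\pi(i)$. Such an injection exists, since $\pi_*$ is admissible.

Apply Lemma \ref{L2} with $R=(\lambda n)^{1/d}$. With probability $1-O(n^{-2})$, for all $i$, every $K$-map from $Z\cap B(z_i,r)$ into $Z$ sends some point into $B(z_i,r)$. The error is then at most $3Kr$.

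To bound the running time, we count the $K$-maps into $Z$ defined on a given set $T\subset Z\cap B(z_i,Cr)$. Partition $\mathcal Z$ into the Voronoi cells of a maximal $1$-separated set. There are $O(n)$ cells, each of $\nu$-measure at most $\lambda$, and a ball of radius $t$ meets at most $C(1+t)^d$ of them. Let $n_Q$ be the number of sample points in a cell $Q$. For a family of cells, the probability that $n_Q=k_Q$ for all its members is at most $\prod\lambda^{k_Q}/k_Q!$. Hence, for the cells meeting a ball of radius $Cr$,
$$\mathbb E\prod_Q(n_Q!)^{1/2}\le\Big(\sum_{k\ge0}\lambda^k/\sqrt{k!}\Big)^{Cr^d}=n^{O(1)}.$$
Apply Markov's inequality to slightly larger balls centered at the points of the separated set. With probability $1-o(1)$, we get $\prod n_Q!\le n^{O(1)}$ for all balls of radius $Cr$. Since $k!\ge2^{k-1}$, this also gives $|T|=O(\ln n)$.

By Lemma \ref{L1}, the cells containing the images of the points of $T$ can be chosen in at most
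$$Cn\prod_{j<|T|}C(1+r^d/j)\le Cn\,C^{|T|+r^d}=n^{O(1)}$$
ways. These cells meet a ball of radius $Cr$, and each choice is compatible with at most $\prod n_Q!$ injections. Thus the search visits polynomially many partial maps.
\end{proof}

\subsection{The multiscale matching method}

In this subsection, $\mathcal Z$ is the flat torus $\mathbb R^d/n^{1/d}\mathbb Z^d$ with $d\ge2$, the measure $\nu$ is the volume, and $n$ is large. We first match the tight groups of two samples, starting with the rarest ones and deforming the torus so that each group meets its partner. The isolated points are matched at the end. Put
$$\ell=\ln n,\quad F=\ell^{10},\quad\Lambda=\ell^{12},\quad G=F\Lambda^2=\ell^{34},\quad\eta=\ell^{-40},\quad D=2\ell^2/\eta .$$

The {\it clusters} of a finite set $S$ are the components of the graph joining its points at distance at most $\eta$. A nonempty set is {\it crowded} if none of its clusters is a single point. Fix a minimal spanning tree of $S$. Its edges are {\it short} if $|e|\le\eta$ and {\it long} otherwise.

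We recall three standard properties of this tree. Its ordered edge lengths are termwise minimal among all spanning trees. Its subtrees are minimal spanning trees of their vertex sets. Every edge on its path from $x$ to $y$ has length at most $|x-y|$. By the last property, the short edges span the clusters, and the two sides of an edge $e$ are at distance at least $|e|$.

Fix a parity, and let $[t]$ be the largest number $\Lambda^j\le t/F$ with $j\in\mathbb Z$ of this parity. Thus $t/G<[t]\le t/F$. We measure the rarity of a crowded set by
\begin{equation}\label{8}
R(S)=\prod_{e\ \mathrm{short}}\frac{\eta}{|e|}\ \prod_{e\ \mathrm{long}}\frac1{[\,|e|\,]}.
\end{equation}
This product cannot increase if the long edges are replaced by other segments joining the clusters into a tree. In particular, crowded sets $S,T$ at distance $t>\eta$ satisfy
\begin{equation}\label{9}
R(S\cup T)\ge R(S)R(T)/[t].
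\end{equation}

A crowded set $S$ is {\it balanced} if $R(T)\le R(S)$ for every nonempty union $T$ of its clusters. In this case $R(S)\ge1$. A {\it pattern of level $j$} is a set $S$ that is balanced for the parity of $j$, has mutual distances at least $1/n$, and satisfies
$$\Lambda^{j-2}\le R(S)<\Lambda^j,\qquad|S|\le\ell,\qquad GR(S)\le n^{1/d}\ell^{-4}.$$
Necessarily $j\ge1$. If a long edge $e$ splits a pattern into $S_1$ and $S_2$, then $[\,|e|\,]=R(S_1)R(S_2)/R(S)<\Lambda^j$. Therefore all its edges satisfy
\begin{equation}\label{10}
|e|\le F\Lambda^j\le GR(S)\le n^{1/d}\ell^{-4}.
\end{equation}
In particular, a pattern lies in a Euclidean chart of the torus.

\begin{lemma}\label{L3}
With probability $1-o(1)$, every balanced subset of $Z$ is a pattern. Moreover, for the Poisson process with intensity $\nu$ and a fixed point $y$, the probability that the process contains a pattern of some level $j$ within distance $F\Lambda^j$ of $y$ is $O(\ell^{-10})$.
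\end{lemma}
\begin{proof}
With probability $1-O(1/n)$, all distances in $Z$ are at least $1/n$. Consider the crowded subsets $T$ of size $m\ge2$ with this separation, in either $Z$ or the Poisson process. There are $m^{m-2}$ labeled trees, and at most $2^m$ ways to declare their edges short or long. The integral of the $d$-th power of a factor in \eqref{8} over the edge vector is at most $C\ell\eta^d$ for a short edge and $C\ell G^d$ for a long one. A crowded set has at least $m/2$ short edges and at most $m/2-1$ long ones. Dividing by $m!$, we get, for each parity,
\begin{equation}\label{11}
\mathbb E\sum_{|T|=m}(GR(T))^d\le n\big(C\ell\,(G\eta)^{d/2}\big)^m=n\,(C\ell^{1-3d})^m .
\end{equation}
Hence the expected number of sets with $|T|>\ell$ and $R(T)\ge1$ is $o(1)$. The expected number of sets with $GR(T)>n^{1/d}\ell^{-4}$ is $O(\ell^{2-2d})$. This proves the first assertion.

By \eqref{10} and translation invariance, the second probability is at most $Cn^{-1}\,\mathbb E\sum_T|T|(GR(T))^d$. By \eqref{11}, this is $O(\ell^{2-6d})$.
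\end{proof}

Fix a set $\Gamma$ of $O(n)$ points with $\Gamma^1=\mathcal Z$. Let $S$ be a pattern of level $j$. Choose a root $x_0\in S$ and a point $x_Q$ in each cluster $Q$. Given {\it anchors} $y_Q\in\Gamma$, a {\it copy} of $S$ is a map
\begin{equation}\label{12}
\psi(x)=y_Q+D(x-x_Q)+\zeta_Q+w+\sum_{e\in[x_0,x]}\xi_e,\qquad x\in Q,
\end{equation}
where $[x_0,x]$ is the path in the tree, and the vectors satisfy
$$|\zeta_Q|\le1,\qquad|w|\le2\ell^6\Lambda^j,\qquad|\xi_e|\le a_e:=\begin{cases}\ell|e|/\eta,&e\ \text{short},\\ \ell^2|e|/F,&e\ \text{long}.\end{cases}$$
The path between two points $x,x'$ of one cluster has fewer than $\ell$ edges, all short and of length at most $|x-x'|$. Consequently,
\begin{equation}\label{13}
\tfrac12D|x-x'|\le|\psi(x)-\psi(x')|\le2D|x-x'| .
\end{equation}
A copy is {\it clean} in a finite set $Y\supset\psi(S)$ if the following conditions hold.

(i) The images of different clusters are at distance greater than $\eta$ from each other and from $Y\setminus\psi(S)$.

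(ii) Every pattern in $Y\setminus\psi(S)$ of a level $j'<j$ is at distance at least $F\Lambda^{j'}$ from $\psi(S)$.

\begin{lemma}\label{L4}
Let $X,Y$ be independent samples of size $n$. With probability $1-o(1)$, every pattern $S\subset X$ has a clean copy in $Y$ for every choice of the anchors.
\end{lemma}
\begin{proof}
Fix $X$, a pattern $S$ of level $j$, and the anchors. Replace $Y$ by the Poisson process $\mathcal P$. Fix a vector $w_0$ with $|w_0|\le\ell^6\Lambda^j$. In \eqref{12}, let $w$ be uniform in $B(w_0,\ell\Lambda^j)$, and let the other vectors be uniform in their balls, all independently. We claim that, for nonempty $T\subset S$, the restriction $\psi|_T$ has a density satisfying
\begin{equation}\label{14}
p_T\le(C\ell^{-2})^{|T|}.
\end{equation}

Let $\bar T$ be the union of the $m$ clusters that meet $T$. If $m\ge2$, delete the longest edge $e$ of the smallest subtree containing $\bar T$. This edge is long, and it splits these clusters into two nonempty groups at distance at most $\ell|e|$. Repeat the operation in each group. We obtain long edges $e_1,\dots,e_{m-1}$ that separate the clusters of $\bar T$, and segments of lengths at most $\ell|e_i|$ that join these clusters into a tree. Hence
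$$\Lambda^j>R(\bar T)\ge\prod_{e\ \text{short in}\ \bar T}\frac{\eta}{|e|}\ \prod_{i<m}\frac{F}{\ell|e_i|}.$$
Add $|T|-m$ short edges of $\bar T$ that separate the points of $T$ within the clusters, and let $E$ be the resulting set of $|T|-1$ edges. Since $\eta/|e|\ge1$ for short edges, we get
$$\ell\Lambda^j\prod_{e\in E}a_e\ge\ell^{|T|}.$$

Deleting $E$ leaves exactly one point of $T$ in each component of the tree. Condition on all the vectors except $w$ and $\xi_e$, $e\in E$. Then $\psi|_T$ is an injective affine function of the remaining $|T|$ vectors. Its matrix has integer entries, so its determinant has modulus at least one. The conditional density is therefore at most $(C\ell^{-d})^{|T|}$, and \eqref{14} follows.

Choose $p_S$ to vanish outside the range of the random copy. Let $N$ be the sum of $p_S(\psi)$ over all injections $\psi:S\to\mathcal P$, and let $N'$ be the part of this sum over the clean copies. By the Mecke formula, $\mathbb EN'$ is the probability that the random copy is clean after an independent Poisson process is added to it. Because of the vectors $\zeta_Q$, condition (i) fails with probability $O(\ell^2\eta^d)$. By Lemma \ref{L3}, condition (ii) fails with probability $O(\ell^{-9})$. Thus $\mathbb EN'\ge1/2$.

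The coincidences between two injections are described by a bijection between subsets $T,T'$ of $S$. Each such bijection contributes at most $\sup p_T$ to $\mathbb EN^2$, and the empty one contributes one. Therefore
$$\mathbb EN^2\le\sum_{m\ge0}\frac{\ell^{2m}}{m!}(C\ell^{-2})^m=e^{C}.$$
The Cauchy--Schwarz inequality gives $\mathbb P\{N'>0\}\ge c$.

By \eqref{10}, these copies lie within distance $2\ell^3\Lambda^j$ of the points $y_Q+w_0$. A pattern violating (ii) lies entirely within distance $2\ell F\Lambda^{j-1}\le\Lambda^j$ of the copy. Hence $N'$ depends only on the process in the balls $B(y_Q+w_0,3\ell^3\Lambda^j)$.

We can choose $\lceil\ell^3\rceil$ values of $w_0$ for which these regions are disjoint. Indeed, each chosen value excludes at most $\ell^2$ balls of radius $6\ell^3\Lambda^j$, and $\ell^5(6\ell^3)^d=o(\ell^{6d})$. The probability that there is no clean copy is thus at most $e^{-c\ell^3}$. There are at most $e^{3\ell^2}$ choices of the pattern and the anchors. A union bound and conditioning on $|\mathcal P|=n$ complete the proof.
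\end{proof}

\begin{lemma}\label{L5}
Let $V\subset\mathcal Z$ have at most $\ell$ points,ature $0<r\le n^{1/d}\ell^{-2}$ and $|\xi|\le r/4$. There is a volume-preserving diffeomorphism, given by a flow supported in $V^r$, that translates each point of $V$ by $\xi$. It and its inverse have Lipschitz constants at most $\exp(C\ell|\xi|/r)$.
\end{lemma}
\begin{proof}
By mollifying an indicator function, we obtain a smooth function $\chi$ that equals one on $V^{r/3}$, vanishes outside $V^{2r/3}$, and satisfies $|\nabla^i\chi|\le Cr^{-i}$ for $i\le2$. Each component of $V^r$ has diameter at most $2\ell r$. In such a component, take Cartesian coordinates with the origin in $V$ and the first axis along $\xi$. Put
$$f=|\xi|\,x_2\,\chi,\qquad v=(\partial_2f,-\partial_1f,0,\dots,0).$$
Then $\mathrm{div}\,v=0$, $v=\xi$ on $V^{r/3}$, and $|\nabla v|\le C\ell|\xi|/r$. The time-one flow of $v$ has the required properties.
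\end{proof}

\begin{theorem}\label{T3}
Let $X,Y$ be independent uniform samples of size $n$ on the torus, $d\ge2$. With probability $1-o(1)$, there is a bijection $\pi:X\to Y$ such that, for all $x,x'\in X$,
$$(\ln n)^{-45}|x-x'|\le|\pi x-\pi x'|\le(\ln n)^{45}|x-x'|,\qquad|\pi x-x|\le n^{1/d}(\ln n)^{-2}.$$
\end{theorem}
\begin{proof}
We may assume that \eqref{3} and the first assertion of Lemma \ref{L3} hold for both samples, and that Lemma \ref{L4} holds in both directions. We may also assume that, in each sample,
\begin{equation}\label{15}
\text{a ball of radius $\ell^5$ contains at most $\ell^2$ points of non-singleton clusters.}
\end{equation}
Indeed, these clusters are patterns and have at most $\ell$ points each. If \eqref{15} fails, a ball of radius $2\ell^5$ centered in $\Gamma$ contains $\lfloor\ell\rfloor$ disjoint pairs at distance at most $\eta$. This has probability at most $Cn(C\ell^{5d}\eta^d)^{\lfloor\ell\rfloor}=o(1)$. The rest of the proof is deterministic.

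\smallskip
{\it The stages.} We construct a partial matching and a volume-preserving diffeomorphism $\phi$, starting from the empty matching and the identity. We maintain three properties.

(a) The matched points form unions of clusters of $X$ and of $Y$.

(b) The maps $\phi$ and $\phi^{-1}$ are $2$-Lipschitz.

(c) Every matched pair $(x,y)$ satisfies $|\phi(x)-y|\le6\ell^3$ and $|x-\phi^{-1}(y)|\le6\ell^3$.

The stages are numbered $j=\lfloor\ell\rfloor,\dots,2,1$. We describe an even stage, in which $R$ is defined with the even parity. At an odd stage we use the odd parity, exchange $X$ and $Y$, and replace $\phi$ by $\phi^{-1}$.

Consider the crowded unions of unmatched clusters of $X$. As long as one of them has $R\ge\Lambda^{j-2}$, select a union $S$ that maximizes $R$ and is maximal by inclusion among the maximizers, and remove it from consideration. Each selected set is balanced. It satisfies $R(S)<\Lambda^j$, by the stopping rule at the stage $j+2$ or, for the first two stages, by Lemma \ref{L3}. Thus it is a pattern of level $j$.

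We claim that $S$ is at distance at least $F\Lambda^j$ from every point of $X$ matched or selected earlier. For a point of a copy used at an earlier odd stage, this is condition (ii). For a set $S'$ selected earlier, the union $S'\cup S$ was available at that time, so $R(S'\cup S)<R(S')$. By \eqref{9}, the distance $t$ between the two sets satisfies $[t]>R(S)\ge\Lambda^{j-2}$. Hence $[t]\ge\Lambda^j$, and the claim follows.

For each selected $S$, choose anchors within distance one of the points $\phi(x_Q)$, and match $S$ with a clean copy $\psi(S)\subset Y$. This copy lies in the $(F\Lambda^j/10)$-neighborhood $U_S$ of $\phi(S)$. By the claim, (b) and (c), the sets $U_S$ are disjoint, and they contain neither $y$ nor $\phi(x)$ for any previously matched pair $(x,y)$. Thus no point is matched twice. Condition (i) preserves (a).

Next, we compose $\phi$ with diffeomorphisms from Lemma \ref{L5}. For each long edge $e$ of $S$ in turn, we translate by $\xi_e$ the current image of the side of $e$ that does not contain the root, using $r=|e|/20$. The image of the other side is at distance at least $|e|/2$ and does not move. We then translate the whole image of $S$ by $w$, using $r=F\Lambda^j/20$.

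All these flows are supported in $U_S$. The logarithm of the product of their Lipschitz constants, in either direction, is at most $C(\ell^4+\ell^7)/F\le C\ell^{-3}$. Since the sets $U_S$ are disjoint and there are at most $\ell$ stages, (b) holds throughout. By \eqref{12}, the new map satisfies
$$|\phi(x)-\psi(x)|\le(1+2\ell\eta)+D\ell\eta+1+\ell^2\le3\ell^3,\qquad x\in S.$$
For the earlier pairs, $\phi(x)$ and $\phi^{-1}(y)$ are unchanged. Hence (c) is preserved.

A non-singleton cluster has $R\ge1$, so all such clusters of both samples are matched after the last stage. The components of $U_S$ have diameter at most $\ell F\Lambda^j$. Summing over the stages and using \eqref{10}, we see that the final map $\phi$ moves each point by at most $2n^{1/d}\ell^{-3}$.

\smallskip
{\it The remaining points.} Let $P\subset X$ and $P'\subset Y$ be the matched sets. Divide the torus into equal cubes of side $H\in[\ell^4,2\ell^4]$. One end of each matched pair belongs to a non-singleton cluster. By (b), (c) and \eqref{15}, at most $2\ell^2$ matched pairs $(x,y)$ have $\phi(x)$ or $y$ in any given cube.

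We verify Hall's condition for a set $T\subset X\setminus P$. Let $U_0$ be the union of the cubes meeting $\phi(T)$. Let $U_1$ be the union of the cubes touching $U_0$, including those of $U_0$, and let $m$ be the number of added cubes. Since $\phi$ preserves volume and is $2$-Lipschitz, \eqref{3} gives
$$\#(\phi X\cap U_0)\le\nu(U_0^{2\ell})\le\nu(U_0)+Cm\ell H^{d-1},$$
$$\#(Y\cap U_1)\ge\nu(U_0^{H/2})\ge\nu(U_0)+cmH^d .$$
If a matched pair has $y\in U_1$ and $\phi(x)\notin U_0$, then by (c) one of these two points lies in $U_1\setminus U_0$. Hence $\#(P'\cap U_1)\le\#(\phi P\cap U_0)+2m\ell^2$. Combining these inequalities, we obtain
$$\#\big((Y\setminus P')\cap U_1\big)\ge|T|+m\,(cH^d-C\ell H^{d-1}-2\ell^2)\ge|T| .$$
Hall's theorem extends the matching to a bijection $\pi:X\to Y$ with $|\pi x-\phi(x)|\le C\ell^4$ for all $x$. This gives the required bound on $|\pi x-x|$.

\smallskip
{\it The distortion.} If $|x-x'|>\eta$, then
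$$|\pi x-\pi x'|\le2|x-x'|+C\ell^4\le\ell^{45}|x-x'| .$$
If $0<|x-x'|\le\eta$, the two points lie either in one cluster of a selected set or, by (i), in the image of one such cluster. By \eqref{13}, their distance is multiplied by at most $2D\le\ell^{45}$. The same argument applies to $\pi^{-1}$. The proof is complete.
\end{proof}

\begin{theorem}\label{T4}
Consider the uniform distribution on the torus, with $d\ge2$ and $\sigma=0$. Each of the following statements holds with probability $1-o(1)$.

{\rm(I)} For $K_1=1$ and $K_2=(\ln n)^{180}$, there are datasets that satisfy \eqref{2} with two different permutations $\pi_*$. For one of these permutations, any given estimate has a mean error of at least one fifth of the side of the torus.

{\rm(II)} If $\delta^{(1)},\delta^{(2)}$ are the distance matrices of two independent samples, then, for any fixed $\varepsilon>0$,
$$(2/d-\varepsilon)\ln\ln n\le\Delta\le90\ln\ln n .$$
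\end{theorem}
\begin{proof}
Let $v=(n^{1/d}/2,0,\dots,0)$, and let $Z'$ be an independent copy of $Z$. Apply Theorem \ref{T3} to the pairs $(Z+v,Z')$ and $(Z',Z)$. By composition, we obtain a permutation $\tau$ of $Z$ such that $\tau$ and $\tau^{-1}$ are $\ell^{90}$-Lipschitz and
$$|\tau z-z|\ge(1/2-2\ell^{-2})\,n^{1/d},\qquad z\in Z.$$
The matrices $\delta^{(1)}_{ij}=|z_i-z_j|$ and $\delta^{(2)}_{ij}=\ell^{90}|z_i-z_j|$ satisfy \eqref{2} for both $\pi_*=\mathrm{id}$ and $\pi_*=\tau$. If an estimate assigns the row $j$ to the object $i$, its two errors are $|z_j-z_i|$ and $|\tau^{-1}z_j-z_i|$. Their sum is at least $|z_j-\tau^{-1}z_j|$. Averaging over $i$ proves (I).

The upper bound in (II) follows from Theorem \ref{T3}. For the lower bound, we may assume $\varepsilon<2/d$. Take $K=(\ln n)^{1/d-\varepsilon/2}$, so that $s_0=n^{o(1)}$. Apply the second assertion of Lemma \ref{L2} with $r=r_0$ and $R=br_0$. With probability $1-o(1)$, neither sample admits a $K$-map into the other. Hence both maxima in \eqref{4} exceed $K$ for every permutation.
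\end{proof}

Observing the samples through modalities with distortions $K_1,K_2$ changes $\Delta$ by at most $\ln K$. Thus, for $\sigma=0$ and $K\le(\ln n)^{1/d-\varepsilon}$, the value $d^{-1}\ln\ln n$ separates two scenarios with probability $1-o(1)$. The indicator lies below this value when the datasets describe the same objects. It lies above it when they describe independent samples, even from the same population. This conclusion uses only Lemma \ref{L2}, so it holds in every space satisfying \eqref{1}.

\section{Conclusions}

Two datasets describing the same randomly sampled objects determine their correspondence without common features, isometry or smoothness. Agreement of the distances up to a bounded factor fixes the numbering, which the coupled Laplacian requires, with the optimal uniform error. The distortion at which recovery breaks down is polylogarithmic in the number of objects. At that level, even two independent samples on a torus can be aligned.

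The results have limits. The exponents $1/d$ and $180$ do not match, and the exact critical power of $\ln n$ remains open. The impossibility theorem is proved only for the torus with $d\ge2$. The recovery theorems require the same objects in both datasets and a noise level below $1/s$ of the typical spacing, where $s$ grows very rapidly with $K$. They establish what the geometry determines in principle, and their constants are far from those needed for present experimental data.

\end{document}
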